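# Sharp Local Rademacher Complexity of Deep Dropout Networks at Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LocalDrop regularizer of Lu et al. rests on an upper bound for the local Rademacher complexity of fully-connected networks (FCNs) with dropout. That bound involves the keep rates and the singular values after the $h$-th in each layer, but it does not tend to zero with the sample size $n$. Assuming also a bound on the largest singular values, which cannot be dispensed with, we prove a bound that holds at arbitrary width. At squared radius $\delta$, its leading terms are $n^{-1/2}(\delta^{3/(2h+4)}+T)$, where $T$ collects the tail sums of the layers. Apart from the product of spectral norms, the dependence on the depth and on $h$ is polynomial. For fixed depth, fixed $h\ge4$, scalar output and a common relative tail budget of at most one, we prove a lower bound that matches up to logarithms. It does so simultaneously in the sample size, the radius, the tail budget and the input dimension, once the latter is at least logarithmic in $n$.

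## 1 Introduction

Deep networks are routinely trained with far more weights than examples, so their ability to generalize has to be explained by something other than their size. Dropout [3] and penalties on singular values are two common ways of restraining them. Lu et al. [1] connected the two through the local Rademacher complexity [2], which measures the part of a function class that lies in a small ball.

Consider a ReLU network with $L$ layers, $k$ outputs, weight matrices $W^l$, keep rate vectors $\theta^l$ and data matrix $X$. Let $\delta^l$ bound the mean squared output of layer $l$, and put $t_l=\|\theta^{l-1}\|_2\sum_{j>h}\sigma_j(W^l)$. Theorem 1 of [1] bounds the local Rademacher complexity by

$$
k\Big[\sqrt{\delta^L}+\sum_{i=2}^{L}2^{i-1}\sqrt{\delta^{L-i+1}}\;t_L\cdots t_{L-i+2}+2^{L-1}\frac{\|X\|_F}{n}\,t_1\cdots t_L\Big].\tag{1}
$$

The first term does not decrease with $n$, and is already a valid bound by the Cauchy–Schwarz inequality. All the other terms vanish when $k\le h$. Thus (1) leaves open how the tail sums actually affect the local complexity.

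We answer this question with a bound that is free of the widths. The leading $h$ singular directions cost the same power of the radius as one hidden layer on $\mathbb R^h$, at every depth. The tails contribute a separate term, which is linear in small tail sums. We then show that neither the power of the radius nor this linear dependence can be improved.

There are two obstacles. A matrix with a small tail can have arbitrarily large rank, and discarding the tail causes an error that does not decay with $n$. We instead cover the change that the tail makes to each neuron. Also, the dropout predictor averages exponentially many networks, and this average is not itself given as a network of low rank. We therefore cover the distributions of the hidden states in Wasserstein distance, keeping the masks of a few influential neurons and replacing the others by a Gaussian vector.

## 2 Related Works

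### 2.1 Regularizations for Neural Networks

Rademacher bounds for dropout were given by Wan et al. [4], Gao and Zhou [5] and Arora et al. [6]. Tail sums of a spectrum were derived as regularizers from local Rademacher complexity by Cortes et al. [7] for kernels and by Xu et al. [8] for linear multi-label predictors. In these linear models the bound splits into a head term that shrinks with the radius and a tail term that does not. Theorem 1 establishes such a splitting for deep networks.

### 2.2 Theoretical Analyses for Neural Networks

The width-free bounds of Golowich et al. [9] and Sellke [10] contain the product of the Frobenius norms, which can be $h^{L/2}$ for matrices of rank $h$ and spectral norm one. The bound of Bartlett et al. [11] uses spectral norms, together with $(2,1)$-norms that can grow with the width even at rank one. Suzuki et al. [12] and Ledent et al. [13] exploit approximately low rank, with bounds that depend polynomially on the widths.

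Three results are closest to ours.

- Jacot et al. [14] obtain a global width-free bound of order $n^{-1/2}$ that depends on the exact ranks. We borrow their use of the singular value decomposition to cut a network into shallow blocks, along with the layerwise covering of [11].
- Shamir [15] obtains a global width-free bound of order $n^{-1/4}$, polynomial in the depth and the stable ranks. His hypotheses are weaker than ours, since they concern Frobenius norms and general Lipschitz activations.
- Yang and Zhou [16] bound the local complexity of one hidden layer in fixed dimension. Our head exponent is their exponent, which comes from the shallow approximation and entropy theory [17, 18].

None of these treats dropout. The first two are not local, and the third is not deep. Huang et al. [19] describe localized analysis of deep overparameterized norm-constrained networks as largely open. An exponent independent of depth is not automatic: under row-sum constraints, Maiale [20] shows that a second hidden layer increases the entropy exponent.

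With exact low rank and no dropout, our head exponent can be obtained by combining [14] with [16]. To our knowledge, the treatment of the tails, the treatment of dropout and the resulting two-sided estimate are new.

## 3 Complexity Regularization

Fix inputs $x_1,\dots,x_n\in\mathbb R^d$. Write $P_n$ for the sample average and $\|\cdot\|$ for the Euclidean or spectral norm, and assume $P_n\|x\|^2\le b^2$. Let $\phi$ be the ReLU. A network of depth $L\ge2$ computes

$$
f^1=W^1(r^0\odot x),\qquad f^l=W^l\big(r^{l-1}\odot\phi(f^{l-1})\big),\qquad f(x)=\mathbb E_r f^L\in\mathbb R^k.
$$

The mask entries $r^l_j$ are independent Bernoulli variables with means $\theta^l_j$. As in [1], the predictor is the exact average over the masks.

### 3.1 Local Rademacher Complexity of FCNs

**Definition 1.** Given $h$ and numbers $s_l>0$, $\tau_l\ge0$, $\kappa_l\in(0,1]$, let $\mathcal F$ contain the predictors of all networks, with any finite widths and any keep rates, such that for $1\le l\le L$

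$$
\sigma_1(W^l)\le s_l,\qquad \sum_{j>h}\sigma_j(W^l)\le\tau_ls_l,\tag{2}
$$

$$
\min\Big\{\|\theta^{l-1}\|_2,\ \|\theta^{l-1}\|_\infty^{1/2},\ \|\theta^{l-1}\|_\infty\sqrt{h+1+\tau_l}\Big\}\le\kappa_l.\tag{3}
$$

Condition (3) is void when $\kappa_l=1$. The keep rates vary over the class, so they may be learned.

**Definition 2.** Let $\ell_i:\mathbb R^k\to\mathbb R$ be 1-Lipschitz, let $f_0\in\mathcal F$, and let $\xi_i$ be independent uniform signs. The empirical local Rademacher complexity is

$$
R(\delta)=\frac1n\,\mathbb E_\xi\sup\Big\{\sum_{i=1}^n\xi_i\ell_i(f(x_i)):\ f\in\mathcal F,\ P_n\|f-f_0\|^2\le\delta\Big\}.
$$

The softmax cross-entropy is $\sqrt2$-Lipschitz. By Jensen's inequality, the variance condition of [1] implies the constraint above with $f_0=0$ and $\delta=\delta^L$. With $\tau_0=0$, put

$$
S=\frac{b\prod_{l=1}^L s_l\kappa_l}{\min_l\kappa_l},\qquad T^2=k\tau_L^2+\sum_{l=1}^L\tau_l^2(1+\tau_{l-1}),\qquad a=\frac3{h+2}.
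$$

**Theorem 1.** There is an absolute constant $C$ such that, for $h\ge4$ and $0<\delta\le S^2$,

$$
R(\delta)\le\min\bigg\{\sqrt\delta,\ \frac{(2h\log en)^C}{\sqrt n}\Big[L^{3/2}S^{1-a}\delta^{a/2}+LST+\min\{\sqrt{d\delta},LS\}+\sqrt{k\delta}\Big]\bigg\}.\tag{4}
$$

The proof is in the Appendix. The bound is never larger than (1). It decays with $n$, contains no width and no factor $2^L$, and needs no variance condition on the hidden layers. Each $\kappa_l$ can be taken no larger than either $1$ or the bound on $\|\theta^{l-1}\|_2$ used in (1).

Every $f\in\mathcal F$ satisfies $P_n\|f\|^2\le S^2$. Hence $\delta=S^2$ gives a global bound of order $n^{-1/2}$, up to logarithms, that is independent of the widths, the exact ranks and $d$. If (2) holds with some $h<4$, it also holds with $h=4$.

The only hypothesis added to those of [1] is the bound on $\sigma_1$. For $h=0$ it follows from the tail bound. For $h\ge2$, no improvement on $\sqrt\delta$ is possible without it. To see this, take $L=2$, $k=1$, $\ell_i(z)=z$, $f_0=0$, no dropout, and distinct inputs $(z_i,1)\in\mathbb R^2$. All tails vanish, and every vector of values can be interpolated. Scaling $W^1$ down and $W^2$ up meets any positive bound $\delta^1$. The local complexity is then exactly $\sqrt\delta$.

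The restriction $h\ge4$ is needed only for the hidden masks.

**Corollary 1.** For networks without dropout in the hidden layers, (4) holds for every $h\ge2$.

### 3.2 A Matching Lower Bound

**Theorem 2.** Let $h,L,n\ge2$, $d\ge\max\{h,1+\log_2n\}$ and $0\le\tau\le1$. Fix $\vartheta_1,\dots,\vartheta_{L-1}\in(0,1]$ and put $S_0=\prod_l\vartheta_l$. Consider the scalar networks such that

- all spectral norms are at most one, $\sum_{j>h}\sigma_j(W^1)\le\tau$, and $W^2,\dots,W^L$ have rank at most two;
- no input is dropped, and every unit of hidden layer $l$ has keep rate $\vartheta_l$.

For every $0<\delta\le S_0^2$ there is a sample in the unit ball on which this class, with $\ell_i(z)=z$ and $f_0=0$, satisfies

$$
R(\delta)\ge\frac{c_h}{\log^3(en)}\min\bigg\{\sqrt\delta,\ \frac{S_0^{1-a}\delta^{a/2}+S_0\tau+\min\{\sqrt{d\delta},S_0\}}{\sqrt n}\bigg\},\tag{5}
$$

where $c_h>0$ depends only on $h$.

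These networks belong to $\mathcal F$ with $b=s_l=1$, $\tau_l=\tau$, $\kappa_1=1$ and $\kappa_{l+1}=\min\{1,\vartheta_l\sqrt{h+2}\}$. Then $T\le\tau\sqrt{2L+1}$ and $S\le(h+2)^{L/2}S_0/\min_l\vartheta_l$. So (4) and (5) agree for all these $n,\delta,\tau,d$, up to powers of $\log n$ and a factor depending only on $h$, $L$ and the smallest keep rate. When all $\vartheta_l=1$, we have $S=S_0=1$, and this factor is at most $C_hL^{3/2}$.

### 3.3 Complexity Regularization Functions

LocalDrop replaces the products in (1) by a sum over the layers in order to simplify training. Theorem 1 gives a reason for an additive penalty: if all $\tau_l\le1$, then $T\le\sqrt{k+2}\,\sum_l\tau_l$. At a fixed scale $S$, the relevant quantity is therefore the sum of the tails, each measured relative to the spectral bound of its layer.

Fast rates are governed by the radius at which $R(\delta)$ falls below $\delta$ [2]. Take $S=k=1$ and fix $h$ and $L$. By (4), this happens once $\delta$ exceeds, up to logarithms,

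$$
n^{-\frac{h+2}{2h+1}}+\frac{T}{\sqrt n}+\min\Big\{\frac dn,\frac1{\sqrt n}\Big\}.
$$

This is polynomially smaller than $n^{-1/2}$ whenever $T$ and $d/\sqrt n$ are polynomially small, whatever the widths and keep rates.

## 4 Conclusion

We have bounded the local Rademacher complexity of deep dropout networks, at arbitrary width, by a head term and a tail term. In the setting of Theorem 2, the bound has the correct order up to logarithms. We do not claim optimal dependence on the depth, on the number of outputs or on the smallest keep rate. Nor do we claim sharpness for tails larger than one, or for later tails much larger than the first. The case $h\le3$ with hidden dropout, and convolutional layers with DropBlock, are not settled here.

## 5 Appendix

### 5.1 Preliminary Estimates

Subtracting $\ell_i(f_0(x_i))$ does not change $R(\delta)$, so Cauchy–Schwarz gives $R(\delta)\le\sqrt\delta$. Let $h\ge2$, so that $a\le3/4$. If one of $h,L,T,k$ exceeds $n$, or if $\sqrt\delta\le S/n^2$, the minimum in (4) equals $\sqrt\delta$. We exclude these cases in Sections 5.1–5.3.

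The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le(2h\log en)^CY$. All accuracies $\epsilon$ lie in $[(2n)^{-C},1]$. We write $H(\mathcal G,\epsilon)$ for the logarithm of the least number of sets of diameter at most $\epsilon$ that cover $\mathcal G$, and call these sets cells. The absolutely convex hull is denoted by $\operatorname{aconv}$, and the 1-Wasserstein distance between laws by $\mathcal W$. Vectors and matrices are padded with zeros when needed, and $q_H$ denotes the first $h$ coordinates of $q$. Put

$$
p=2(1-a)=\frac{2(h-1)}{h+2}.
$$

The exponent in the first lemma is known [16–18]. We include a proof to obtain polynomial dependence on $h$. It follows Matoušek's idea [18] of grouping points so that affine parts cancel. The map $z\mapsto z+\nabla g(z)$ is adapted from Dudley's treatment of convex sets [21].

**Lemma 1.** For $e\in\{1,2\}$, let $\mathcal V_e=\operatorname{aconv}\{q\mapsto\phi(w\cdot q)^e:\|w\|\le1\}$, with the uniform norm on the unit ball of $\mathbb R^h$. Then $H(\mathcal V_e,\epsilon)\lesssim\epsilon^{-p}$.

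*Proof.* Put $D=h-1$. By homogeneity, it suffices to cover on each of the $2h$ faces of $[-1,1]^h$. By symmetry, consider the face $q=(z,1)$, $z\in[-1,1]^D$. There the functions $g_w(z)=\phi(w\cdot(z,1))^e/(2h)$ are convex and bounded by one. They have subgradients of norm at most one and are 1-Lipschitz in $w$. Let $\mathcal G$ be their absolutely convex hull.

Suppose $\mathcal G$ shatters $z_1,\dots,z_N$ with margin $\gamma$, where $N\ge2D+4$. Since $\mathcal G$ is convex and symmetric, the thresholds can be taken to be zero. Identifying functions with their vectors of values, we get

$$
\sup_w|\langle y,g_w\rangle|\ge\gamma\|y\|_1\qquad(y\in\mathbb R^N).\tag{6}
$$

Let $m=\lfloor(N/(2D+4))^{1/D}\rfloor$ and $\rho=4\sqrt D/m\le48\sqrt D\,N^{-1/D}$. A *grouping* $\pi$ is a family of at least $N/(2D+4)$ disjoint sets of $D+2$ indices, each indexing a set of points of diameter at most $\rho$. Let $\mathcal M$ be the compact convex set of tuples $v=(v_i)$ with $\|v_i\|\le1$ and $\langle v_i-v_j,z_i-z_j\rangle\ge0$ for all $i,j$. Define

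$$
Q(\pi,v)=\sum_{I\in\pi}\sum_{i,j\in I}\langle v_i-v_j,z_i-z_j\rangle .
$$

Given $v\in\mathcal M$, divide $[-2,2]^D$ into $m^D$ equal cubes, and form groups of indices whose points $z_i+v_i$ share a cube. At most $(D+1)m^D\le N/2$ indices are left over. Within a group,

$$
\|z_i-z_j\|^2+2\langle v_i-v_j,z_i-z_j\rangle+\|v_i-v_j\|^2\le\rho^2 .
$$

All three terms are nonnegative, so we obtain a grouping with $Q(\pi,v)\le(D+2)N\rho^2$. Since $Q$ is linear in $v$, the minimax theorem gives one random grouping with $\mathbb E_\pi Q(\pi,v)\le(D+2)N\rho^2$ for every $v\in\mathcal M$.

For each group $I$, choose a unit vector $\lambda_I\in\mathbb R^N$ supported on $I$ that annihilates affine functions. Put $\Pi=\mathbb E_\pi\sum_{I\in\pi}\lambda_I\lambda_I^\top$. Then $\|\Pi\|\le1$ and $\operatorname{tr}\Pi\ge N/(2D+4)$. If $v_i$ are subgradients of $g_w$ at $z_i$, then $v\in\mathcal M$, and for $i,j\in I$

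$$
0\le g_w(z_j)-g_w(z_i)-\langle v_i,z_j-z_i\rangle\le\langle v_j-v_i,z_j-z_i\rangle\le2\rho .
$$

Subtracting a tangent affine function in each group therefore gives $\|\Pi g_w\|_1\le h^CN\rho^2$ and $\|\Pi g_w\|_\infty\le h^C\rho$. Hence $\|\Pi g_w\|_2\le h^CN^{1/2-3/(2D)}$.

Apply (6) to $y=\Pi\xi$, and apply the subgaussian maximal inequality to an $N^{-2}$-net of the parameters $w$. Passing to the net costs at most $1/N$, so

$$
\gamma\operatorname{tr}\Pi\le\gamma\,\mathbb E\|\Pi\xi\|_1\le\mathbb E\sup_w|\langle\xi,\Pi g_w\rangle|\le h^CN^{1/2-3/(2D)}\sqrt{\log 2N}.
$$

Thus $\gamma\le h^CN^{-1/p}\sqrt{\log2N}$. This gives first $N\le(h/\gamma)^C$ and then $\operatorname{fat}_{\mathcal G}(\gamma)\lesssim\gamma^{-p}$.

For a $[-1,1]$-valued class on $J$ points, the logarithm of the uniform covering number at radius $\epsilon$ is at most $C(1+\operatorname{fat}(\epsilon/4))\log^2(2J/\epsilon)$ [22, Theorem 12.8]. The members of $\mathcal G$ are 1-Lipschitz, so applying this to an $\epsilon$-net of the cube proves the lemma. ∎

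The next lemma uses Lindeberg's replacement method with the log-determinant potential familiar from online learning. Related Wasserstein bounds appear in [23].

**Lemma 2.** Let $v_j\in\mathbb R^h$ be finitely many vectors with $\|v_j\|\le\epsilon$, and let $r_j$ be independent Bernoulli variables with means $\theta_j$. Put $\omega_j=\theta_j(1-\theta_j)$, $\mu=\sum_j\theta_jv_j$ and $\Gamma=\sum_j\omega_jv_jv_j^\top$. Then

$$
\mathcal W\Big(\sum_jr_jv_j,\ \mathcal N(\mu,\Gamma)\Big)\le\epsilon\big(2\sqrt h+\log\det(I+\Gamma/\epsilon^2)\big).
$$

*Proof.* Add an independent $\mathcal N(0,\epsilon^2I)$ vector to both sides, at total cost at most $2\epsilon\sqrt h$. Replace $(r_j-\theta_j)v_j$ by $\sqrt{\omega_j}Z_jv_j$, one index at a time, where the $Z_j$ are independent standard normal variables. At step $j$, the rest of the sum contains an independent Gaussian vector of covariance $\Gamma_j=\epsilon^2I+\sum_{i<j}\omega_iv_iv_i^\top$.

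Let $F$ be 1-Lipschitz and $F_j=F*\mathcal N(0,\Gamma_j)$. Placing one derivative on $F$ and two on the density gives

$$
|\partial_v^3F_j|\le\|v\|\,(v^\top\Gamma_j^{-1}v)\,\mathbb E|Z_j^2-1|\le\sqrt2\,\|v\|\,v^\top\Gamma_j^{-1}v .
$$

The variables $r_j-\theta_j$ and $\sqrt{\omega_j}Z_j$ have the same first two moments, and each has third absolute moment at most $\omega_j$. By Taylor's formula, step $j$ changes the expectation of $F$ by at most $\epsilon u_j/2$, where $u_j=\omega_jv_j^\top\Gamma_j^{-1}v_j\le1/4$. Finally,

$$
u_j/2\le\log(1+u_j)=\log\det\Gamma_{j+1}-\log\det\Gamma_j .
$$

Sum over $j$ and use Kantorovich duality. ∎

To describe the effect of a tail on one neuron, define

$$
\psi_{w,u}(q)=\phi(w\cdot q_H+u\cdot q)-\phi(w\cdot q_H).
$$

Then $|\psi_{w,u}(q)|\le|u\cdot q|$ and $u\cdot q=\psi_{0,u}(q)-\psi_{0,-u}(q)$.

**Lemma 3.** On a finite probability space, let $q$ be a random vector with $\mathbb E\|q\|^2\le1$, and let $\chi_0,\dots,\chi_N$ take values in $\{0,1\}$. Let $\Psi$ consist of the random vectors $e_m\chi_j\psi_{w,u}(q)$, where $e_m$ is a coordinate vector, $m\le M$, $0\le j\le N$, $\|w\|\le1/\epsilon$ and $\|u\|\le1$. If $M,N\le(2n)^C$, then in the $L_2$ norm

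$$
H(t\operatorname{aconv}\Psi,\epsilon)\lesssim t^2/\epsilon^2\qquad(t\ge0).
$$

*Proof.* We use Gaussian comparison, Gaussian concentration and Sudakov minoration [24]. Divide $\Psi\cup-\Psi$ into at most $J=2M(N+1)(3/\epsilon)^h$ pieces by fixing the sign, $m$, $j$ and a ball of radius one containing $w$. Let $w_0$ be its center. We have

$$
|\psi_{w,u}(q)-\psi_{w',u'}(q)|^2\le8\big((w-w')\cdot q_H\big)^2+2\big((u-u')\cdot q\big)^2 .
$$

Compare the canonical Gaussian process on a piece with $\sqrt8\,(w-w_0)\cdot Z+\sqrt2\,u\cdot Z'$. Here $Z,Z'$ are independent centered Gaussian vectors with covariances $\mathbb Eq_Hq_H^\top$ and $\mathbb Eqq^\top$. By the Sudakov–Fernique inequality, each piece has Gaussian width at most $\sqrt8+\sqrt2<5$.

All elements have norm at most one. Gaussian concentration therefore bounds the width of the union, and of its convex hull, by $5+\sqrt{2\log J}$. Sudakov minoration, in the form $H(\mathcal G,\epsilon)\le C\operatorname{width}(\mathcal G)^2/\epsilon^2$, finishes the proof. ∎

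### 5.2 Covering One Random Layer

Call $A$ a *$\tau$-matrix* if $A=\Sigma V^\top$, where $\|V\|\le1$ and $\Sigma$ is diagonal with entries $1\ge\sigma_1\ge\sigma_2\ge\dots\ge0$ satisfying $\sum_{m>h}\sigma_m\le\tau$. Row $m$ of $A$ then has norm at most $\sigma_m$. For random maps $G,G'$ and a finitely supported probability measure $\nu$, put

$$
d_\nu(G,G')^2=\int\mathcal W\big(G(q),G'(q)\big)^2\,d\nu(q).
$$

**Lemma 4.** Let $h\ge4$ and $\tau,\tau'\le n$, and let $\nu$ be supported in the unit ball. Let $\mathcal G$ consist of the random maps

$$
G(q)=A\big(r\odot\phi(Bq)\big)
$$

of any width and with any keep rates. Here $A$ is a $\tau'$-matrix, $\|B\|\le1$, and the columns of $B$ after the $h$-th have total squared norm at most $\min\{\tau,\tau^2\}$. Then, in $d_\nu$,

$$
H(\mathcal G,\epsilon)\lesssim\epsilon^{-p}+\frac{\tau^2+\tau'^2(1+\tau)}{\epsilon^2}.
$$

For the subclass with all keep rates equal to one, this holds for $h\ge2$.

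*Proof.* **Step 1: truncation and rounding.** Delete the rows of $A$ after $M=h+\lceil\tau'/\epsilon\rceil$. The deleted block has norm at most $\sigma_{M+1}\le\epsilon$. Round every keep rate down to a multiple of $\epsilon^2$. Under the monotone coupling of the old and new masks, $\mathbb E\|(r-r')\odot v\|^2\le\epsilon^2\|v\|^2$. Together these changes move $G(q)$ by at most $2\epsilon\|q\|$ in $\mathcal W$.

**Step 2: head and remainder.** Let $\alpha_j$ contain the first $h$ entries of column $j$ of $A$. Write row $j$ of $B$ as $B_j=(w_j,u_j)$, with $w_j\in\mathbb R^h$. Then

$$
G(q)=\sum_jr_j\big(v_j(q)+\Delta_j(q)\big),\qquad v_j(q)=\alpha_j\phi(w_j\cdot q_H),
$$

where coordinate $m$ of $\Delta_j(q)$ is

$$
A_{mj}\big[\phi(B_j\cdot q)-\phi(w_j\cdot q_H)\big]\quad(m\le h),\qquad A_{mj}\,\phi(B_j\cdot q)\quad(m>h).
$$

By homogeneity, this coordinate equals $\pm t_{mj}\psi_{w,u}(q)$ for some $\|w\|\le1/\epsilon$ and $\|u\|\le1$, where

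$$
t_{mj}=|A_{mj}|\big(\|u_j\|+\epsilon\|w_j\|\big)\quad(m\le h),\qquad t_{mj}=|A_{mj}|\,\|B_j\|\quad(m>h).
$$

Put $c_j=\|\alpha_j\|\|w_j\|$ and $t_j=\sum_mt_{mj}$. On the unit ball, $\|v_j(q)\|\le c_j$ and $\|\Delta_j(q)\|\le t_j$. Both $\sum_j\|\alpha_j\|^2$ and $\sum_j\|w_j\|^2$ are at most $h$. Cauchy–Schwarz in $j$ therefore gives

$$
\sum_jc_j\le h,\qquad \sum_jt_j\le t:=h\tau+h^{3/2}\epsilon+\tau'\sqrt{h+\tau}.\tag{7}
$$

**Step 3: removing most masks.** By (7), at most $N=\lceil h/\epsilon+t^2/\epsilon^2\rceil$ neurons have $c_j>\epsilon$ or $t_j>\epsilon^2/t$. Relabel so that they are among the first $N$, adding zero neurons if necessary.

For $j>N$, replace $r_j\Delta_j$ by $\theta_j\Delta_j$. By independence, the mean squared error is at most $\sum_{j>N}t_j^2\le\epsilon^2$. The masks with $j>N$ now occur only in $\sum_{j>N}r_jv_j(q)$, which is independent of the other terms.

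Let $\mu(q)$ and $\Gamma(q)$ be the mean and covariance of this sum. Since $\operatorname{tr}\Gamma(q)\le\sum_{j>N}c_j^2\le h\epsilon$, Lemma 2 replaces the sum by a Gaussian vector at cost at most $\epsilon(2\sqrt h+h\log(1+1/\epsilon))$. Thus $d_\nu(G,\widehat G)\lesssim\epsilon$, where

$$
\widehat G(q)=\sum_{j\le N}r_jv_j(q)+\mu(q)+\Gamma(q)^{1/2}Z+\Delta(q),\qquad \Delta=\sum_{j\le N}r_j\Delta_j+\sum_{j>N}\theta_j\Delta_j,
$$

and $Z$ is an independent standard Gaussian vector in $\mathbb R^h$.

**Step 4: counting.** Assign to $G$ a label with four parts.

1. The rounded keep rates for $j\le N$.
2. Cells of diameter $\epsilon/N$ containing $\alpha_j$ and $w_j$, for $j\le N$. These vectors lie in the unit ball of $\mathbb R^h$.
3. Uniform cells of diameter $\epsilon$ for the coordinates of $\mu$, and of diameter $\epsilon^2$ for the entries of $\Gamma$. As functions of $q_H$, these lie in $h\mathcal V_1$ and $h\epsilon\mathcal V_2$ respectively.
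4. An $L_2$ cell of diameter $\epsilon$ for $\Delta$. Part 1 fixes the law of $(q,r_1,\dots,r_N)$ with $q\sim\nu$, and $\Delta\in t\operatorname{aconv}\Psi$ with $\chi_0=1$ and $\chi_j=r_j$.

By Lemmas 1 and 3, the logarithm of the number of labels is $\lesssim N+\epsilon^{-p}+t^2/\epsilon^2$. For $h\ge4$ we have $p\ge1$, so the term $h/\epsilon$ in $N$ is absorbed by $\epsilon^{-p}$. This gives the stated count.

If two maps share a label, couple their approximations using the same $r_1,\dots,r_N$ and $Z$. The inequality $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}$ for positive semidefinite matrices controls the Gaussian term. The label controls the other terms directly. The two maps are therefore at distance $\lesssim\epsilon$, and rescaling $\epsilon$ proves the first assertion.

Without dropout, omit the rounding and take $N=0$ and $\Gamma=0$. Step 3 then makes no error, and $p\ge1$ is not needed. ∎

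**Lemma 5.** Suppose $P_n\|x\|^2\le1$ and $\tau\le n$. The maps $x\mapsto A(r\odot x)$, with $A$ a $\tau$-matrix and any keep rates, form a class $\mathcal G$ satisfying, in $d_{P_n}$,

$$
H(\mathcal G,\epsilon)\lesssim\min\{d,\epsilon^{-2}\}+\tau^2/\epsilon^2 .
$$

*Proof.* Perform Step 1 above. Let $J$ be the set of input coordinates whose empirical second moment exceeds $\epsilon^2/(h+\tau^2)$. This set does not depend on the map, and $|J|\le\min\{d,(h+\tau^2)/\epsilon^2\}$.

Since $\|A\|_F^2\le h+\tau^2$, replacing $r_j$ by $\theta_j$ outside $J$ causes mean squared error at most $\epsilon^2$. Absorb these $\theta_j$ into $A$, which does not increase its row norms. Record the rounded keep rates in $J$.

The map is now $Aq$, where the partially masked input $q$ has a fixed law and $\mathbb E\|q\|^2\le1$. By Lemma 3, the rows after the $h$-th have entropy $\lesssim\tau^2/\epsilon^2$. The first $h$ rows have entropy $\lesssim\epsilon^{-2}$ by the same lemma. They also have entropy $\lesssim d$, by covering a Euclidean ball in $\mathbb R^{hd}$. ∎

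### 5.3 Proof of Theorem 1 and Corollary 1

By homogeneity, assume $b=s_l=1$. Put $K_l=\kappa_1\cdots\kappa_l$. If $\|Y\|\le1$ and $\|Y\|_F^2\le h+1+\tau_l$, then

$$
\mathbb E\|Y(r^{l-1}\odot v)\|\le\kappa_l\|v\|.\tag{8}
$$

Indeed, the left side is at most $\sum_j\theta^{l-1}_j|v_j|\,\|Ye_j\|$, which yields the first and third quantities in (3) by Cauchy–Schwarz. Jensen's inequality yields the second. In particular, $\|f(x)\|\le K_L\|x\|$.

Take singular value decompositions $W^l=U^l\Sigma^lV^{l\top}$, and write $f^l(x_i)=U^ly_i^l$. Then

$$
y_i^1=\Sigma^1V^{1\top}(r^0\odot x_i),\qquad y_i^{l+1}=\Phi_W^l(y_i^l),\qquad \Phi^l_W(y)=\Sigma^{l+1}V^{(l+1)\top}\big(r^l\odot\phi(U^ly)\big).
$$

By (8), using the same mask on two coupled inputs, $\Phi_W^l$ multiplies Wasserstein distances by at most $\kappa_{l+1}$.

We factor $\Sigma^l=\Omega\Omega'$ into two diagonal contractions. For $m\le h$, their entries are $1$ and $\sigma_m$. For $m>h$, they are $\sqrt{\sigma_m\bar\tau}$ and $\sqrt{\sigma_m/\bar\tau}$, where $\bar\tau=\min\{1,\tau_l\}$, and both are zero if $\tau_l=0$. Then

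$$
\sum_{m>h}\Omega_{mm}^2\le\min\{\tau_l,\tau_l^2\},\qquad\|\Omega'\|_F^2\le h+1+\tau_l.\tag{9}
$$

A *reference state* at level $l$ consists of a diagonal contraction $\Omega$ satisfying the first inequality in (9), and finitely valued random vectors $q_1,\dots,q_n$ with $\mathbb E\|q_i\|\le K_l\|x_i\|$. We construct finite families of reference states such that every network has one with

$$
\Big(\frac1n\sum_i\mathcal W(y_i^l,\Omega q_i)^2\Big)^{1/2}\le E_l .
$$

**The first layer.** Choose one first layer from each nonempty cell given by Lemma 5. Factor its diagonal matrix and put $q_i=\Omega'V^{1\top}(r^0\odot x_i)$. By (8) and (9), these are reference states, and we can take $E_1=\epsilon$.

**The inductive step.** Fix a reference state $(\Omega,(q_i))$ at level $l$. Define a measure on the unit sphere by

$$
\int g\,d\nu=\frac1n\sum_i\frac{\|x_i\|}{K_l}\,\mathbb E\big[\|q_i\|\,g(q_i/\|q_i\|)\big],
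$$

where the event $q_i=0$ contributes nothing. Its mass is at most one, and we place the missing mass at the origin. For a nonnegative positively homogeneous function $g$, Cauchy–Schwarz gives

$$
\frac1n\sum_i\big(\mathbb Eg(q_i)\big)^2\le K_l^2\int g^2\,d\nu.\tag{10}
$$

As the network ranges over the class, the maps $G_W(q)=\Phi_W^l(\Omega q)$ satisfy Lemma 4 with $B=U^l\Omega$, $\tau=\tau_l$ and $\tau'=\tau_{l+1}$. Choose a representative $G_{W^*}$ from each nonempty cell. Factoring its $\Sigma^{l+1}$ expresses $G_{W^*}(q_i)$ as $\Omega^*q_i^*$. By (8) and (9), this is a reference state at level $l+1$.

Suppose $W$ is within $E_l$ of the fixed state, and $G_W$ lies in the cell of $G_{W^*}$. The function $g(q)=\mathcal W(G_W(q),G_{W^*}(q))$ is positively homogeneous, and

$$
\mathcal W(y_i^{l+1},\Omega^*q_i^*)\le\kappa_{l+1}\mathcal W(y_i^l,\Omega q_i)+\mathbb Eg(q_i).
$$

By (10), we can take $E_{l+1}=\kappa_{l+1}E_l+K_l\epsilon$. Consequently,

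$$
E_L=\epsilon\sum_{l=1}^L K_L/\kappa_l\le LS\epsilon .
$$

**The output.** The values $f(x_i)=U^L\mathbb Ey_i^L$ are within $E_L$, in $L_2(P_n)$, of $K_LU^L\Omega\bar q_i$. Here $\bar q_i=\mathbb Eq_i/K_L$ satisfies $P_n\|\bar q\|^2\le1$.

The first $h$ columns of $U^L\Omega$ have $kh$ entries, so they contribute entropy $\lesssim k$ at accuracy $\epsilon$. The remaining block has Frobenius norm at most $\tau_L$, so its row norms sum to at most $\sqrt k\,\tau_L$. By Lemma 3, it contributes $\lesssim k\tau_L^2/\epsilon^2$. These two approximations add at most $2K_L\epsilon\le2S\epsilon$ to the error.

**The entropy integral.** The numbers of choices multiply across the levels. We obtain a cover of $\mathcal F$ of radius $(L+2)S\epsilon$ whose size has logarithm

$$
\lesssim L\epsilon^{-p}+T^2\epsilon^{-2}+\min\{d,\epsilon^{-2}\}+k .
$$

Since $p<2$, for $\sqrt{\delta/n}\le u\le\sqrt\delta$ this gives, in $L_2(P_n)$,

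$$
H(\mathcal F,u)\lesssim L^3(S/u)^p+(LST/u)^2+\min\{d,(LS/u)^2\}+k.\tag{11}
$$

The accuracies used are at least $(2n)^{-C}$, because $\sqrt\delta\ge S/n^2$ and $L\le n$.

The centered losses in Definition 2 have radius at most $\sqrt\delta$, and their entropy also satisfies (11). Dudley's bound [25, Lemma A.3] states that, for $0<\alpha\le\sqrt\delta$,

$$
R(\delta)\le C\alpha+\frac C{\sqrt n}\int_\alpha^{\sqrt\delta}\sqrt{H(\mathcal F,u)}\,du .
$$

Take $\alpha=\sqrt{\delta/n}$. We have $\int_0^{\sqrt\delta}u^{-p/2}du=\delta^{a/2}/a$ and $\int_\alpha^{\sqrt\delta}u^{-1}du=\frac12\log n$. Substituting (11) proves (4).

Corollary 1 follows by the same argument, using the last assertion of Lemma 4. ∎

### 5.4 Proof of Theorem 2

**Reduction to one hidden layer.** Define the *cost* of $g(x)=\sum_jc_j\phi(w_j\cdot x)$ as $\sum_j|c_j|\|w_j\|$. If the cost is at most $\beta$, rescaling the neurons gives $g(x)=v^\top\phi(W^1x)$ with $\|v\|\le1$ and $\|W^1\|_F\le\beta$. Call $g$ *admissible* if it has such a representation with $\|W^1\|\le1$ and tail sum at most $\tau$.

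For $L\ge3$, follow $W^1$ by the matrix with rows $\pm v^\top/\sqrt2$, then by $2\times2$ identity matrices, and finally by $(1,-1)/\sqrt2$. Without dropout, this network computes $g/2$. For $L=2$, use $W^2=v^\top/2$.

Next replace each hidden unit by $J$ copies, multiplying its incoming and outgoing weights by $J^{-1/2}$. The nonzero singular values do not change. Masking the new network is equivalent to multiplying each original unit by the average of $J$ independent masks. By the law of large numbers, bounded convergence and homogeneity, the dropout predictor tends to $S_0g/2$ as $J\to\infty$.

Put $\eta=\sqrt\delta/S_0\le1$. Suppose that, on some $N\le n$ points of the unit ball, admissible functions approximate every vector in $\{\pm\gamma\}^N$ arbitrarily well. Repeat each point $\lfloor n/N\rfloor$ times and fill the sample with zeros. Scale the values down to $\pm\min\{\gamma,\eta\}$, so that the local constraint holds with room to spare. At each point, choose the sign of the sum of its Rademacher variables. Khintchine's inequality gives

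$$
R(\delta)\ge c\,S_0\min\{\gamma,\eta\}\sqrt{N/n}.\tag{12}
$$

We apply (12) to three sets of points.

**The head term.** Let $D=h-1$ and $s=(D+3)/2=D/p$. We use the Sobolev embedding of Mao et al. [26], and recall its short proof. For real $g\in C_c^\infty(\mathbb R^D)$, Fourier inversion in polar coordinates gives

$$
g(z)=\int_{\mathbb S^{D-1}}F_v(v\cdot z)\,dv,\qquad F_v(t)=\operatorname{Re}\int_0^\infty\widehat g(\lambda v)e^{2\pi i\lambda t}\lambda^{D-1}d\lambda .
$$

By Plancherel's theorem, $\int\|F_v\|_{H^2}^2\,dv\le C_h\|g\|_{H^s}^2$. For $|t|\le\sqrt D$, Taylor's formula reads

$$
F_v(t)=F_v(-\sqrt D)+F_v'(-\sqrt D)\,\phi(t+\sqrt D)+\int_{-\sqrt D}^{\sqrt D}F_v''(u)\,\phi(t-u)\,du .
$$

The total mass of these coefficients is at most $C_h\|F_v\|_{H^2}$. Hence, on $[0,1]^D$, the function $g$ is a uniform limit of networks in $x=(z,1)/\sqrt h$ of cost at most $C_h\|g\|_{H^s}$. Their first matrices have rank at most $h$.

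Fix a smooth bump $\chi$ supported in $(-1/2,1/2)^D$ with $\chi(0)=1$. For any signs, the function $\sum_{j\in\{1,\dots,M\}^D}\pm\chi(Mz-j)$ takes those signs at the $N=M^D$ grid points. Its $H^s$ norm is at most $C_hM^s$. This follows from disjointness of the supports at integer orders, and from interpolation at half-integer orders.

Thus (12) applies with $\gamma=c_hN^{-1/p}$. Let $N$ be the largest $D$-th power not exceeding $\min\{n,\eta^{-p}\}$. Then $\gamma\ge c_h\eta$, and

$$
R(\delta)\ge c_hS_0\min\{\eta,\ \eta^a/\sqrt n\}.\tag{13}
$$

**The tail term.** Let $m=\lfloor\log_2n\rfloor$, and use the $N=2^m$ points $(z,1)/\sqrt{m+1}$ with $z\in\{0,1\}^m$. For $t=\sum_{i\in I}z_i$,

$$
(-1)^t=\phi(1)-2\phi(t)+4\sum_{j=1}^{m-1}(-1)^{j+1}\phi(t-j).
$$

Each neuron here has weight norm at most $(m+1)^{3/2}$, so every parity has cost at most $4(m+1)^{5/2}$. By Parseval's identity, every sign function on the cube is a combination of parities whose absolute coefficients sum to at most $\sqrt N$.

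A network on $\mathbb R^{m+1}$ of cost at most $\tau/\sqrt{m+1}$ is admissible, because its first matrix can be given nuclear norm at most $\tau\le1$. Thus (12) applies with $\gamma=\tau/(4(m+1)^3\sqrt N)$, and

$$
R(\delta)\ge\frac{cS_0}{\log^3(en)}\min\{\eta,\ \tau/\sqrt n\}.\tag{14}
$$

**The dimension term.** Use $N=\min\{d,n,\lfloor\eta^{-2}\rfloor\}$ coordinate vectors. If $w$ has entries $\pm1/(2\sqrt N)$ on these coordinates and zeros elsewhere, then $\phi(w\cdot x)-\phi(-w\cdot x)$ has cost one and a first matrix of rank one. Hence (12) applies with $\gamma\ge\eta/2$, and

$$
R(\delta)\ge cS_0\min\big\{\eta,\ \min\{\eta\sqrt d,1\}/\sqrt n\big\}.\tag{15}
$$

Choosing the sample that gives the largest of (13), (14) and (15) proves (5). ∎
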